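# Global Updates Provably Sacrifice Exactly One Client Group in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Crawshaw and Liu (2024) introduced a federated data model whose confounding features nearly cancel in the averaged gradient. They argued that gradient descent (GD) with global updates then guesses at random on every client that relies on those features. We ask which clients actually pay for the cancellation.

For the same data and the same convolutional network, with any initialization scale $d^{-\gamma}$, $0<\gamma<0.49$, we prove that GD sacrifices exactly one group of clients. Its test error is exponentially close to one on that group and exponentially close to zero on every other group. An explicit formula identifies the victim before training begins, even when the groups are perfectly symmetric. Every adaptive reweighting of the samples that fits the training set produces the same victim. When the number of confounding groups grows, local fine-tuning needs superpolynomial time to undo the damage, although local training from scratch succeeds. For a general pattern of confounding, we bound the number of failing groups by the dimension of a cone of conflicts, and the bound is tight. We obtain partial results at the original scale $d^{-0.52}$.

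## 1. Introduction

A federated model is used by each client on its own distribution. It therefore matters how the errors are divided among the clients, and not only how large they are on average.

Bao et al. (2024) proposed a tractable model of harmful heterogeneity. It has $K_0$ confounding groups of clients. Each group has its own feature and also carries a weaker copy of all $K_0$ features with the opposite sign. The two contributions almost cancel when gradients are averaged. Their analysis concludes that these features stay at their initial scale under global updates, so that all $K_0$ groups are fitted by memorizing noise.

The cancellation, however, lasts only while all groups produce gradients of the same size. Samples are memorized at different times, and each memorized sample stops contributing. The features can exploit the resulting imbalance. This raises a question: *when the signals of several groups cancel, which groups end up being memorized, and what happens to the others?*

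We answer it by tracking the *mass* of a sample, which is its loss derivative accumulated over training. Memorizing a sample costs a definite mass, its *price*, which is fixed at initialization. The features force all confounding groups to accumulate mass at the same rate. Once the cheapest group has been paid for, accumulation essentially stops. Every other group then still has an unmemorized sample, and only the features can fit it.

Our contributions are as follows.

- We determine the test error of GD with global updates on every client. One explicitly identified group is almost always misclassified, and all others are learned (Theorem 1).
- The victim is the same for every sequence of sample weights, including adaptive and non-convergent ones (Theorem 2). Fine-tuning on the victim's data fails for $d^{K_0/3}/\eta$ steps, whereas training alone succeeds in $d/\eta$ steps (Theorem 3).
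- For any fixed matrix $A$ of group signals, at most $\dim\{\pi\ge0:A^\top\pi=0\}$ groups fail (Theorem 4).

These results use a larger initialization than Bao et al. Section 7 explains what we can and cannot prove at their scale, and identifies a gap in their argument.

## 2. Related Work

**Feature Learning in Federated Learning.** The data model of Bao et al. (2024) descends from the multi-view model of Allen-Zhu & Li (2023), and their cubic network follows Jelassi & Li (2022). Collins et al. (2022) showed that local updates recover linear representations. Huang et al. (2024) analyzed FedAvg for two-layer CNNs, and a recent preprint (arXiv:2612.37375) gives client-level test error bounds for decentralized training. These works do not describe a selection among symmetric clients with conflicting signals.

**Memorization and Worst-Group Error.** The closest phenomenon is due to Sagawa et al. (2020b). They proposed that overparameterized models memorize the minority because this requires memorizing fewer points. For a linear max-margin classifier with a majority fraction of at least $2000/2001$, they proved worst-group error at least $2/3$. Bayat et al. (2024) and LaBonte & Muthukumar (2026) study related effects of spurious features. Our result needs no majority, follows a nonlinear training trajectory, and determines the error of every group.

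**Reweighting and Implicit Bias.** Byrd & Lipton (2019) observed that the effect of importance weights fades during training. Zhai et al. (2023) defined the class of reweighting algorithms used below and compared it with unweighted training for linear models and in the kernel regime. Theorem 2 concerns the feature learning regime and holds at every iterate that fits the data. Lyu & Li (2020) relate homogeneous networks to KKT points of margin maximization, but this does not identify which groups are memorized.

**Techniques.** The substitution $x\mapsto1/x$ makes our dynamics nearly linear in the accumulated derivatives. Such changes of variables are standard for diagonal linear networks (Woodworth et al., 2020; Moroshko et al., 2020). We also use the signal-noise decomposition of Cao et al. (2022). Our range of initializations corresponds to the one in their main condition, up to the endpoints.

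## 3. Problem Setup

### 3.1. Notations

The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $d$, and $d$ is always sufficiently large. *With high probability* means with probability at least $1-d^{-c}$ over the training data and the initialization, for a constant $c>0$.

### 3.2. Heterogeneous data distribution

Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal, and let $\mathbf H$ project onto their orthogonal complement. *Group $k$* consists of the clients whose feature is $v_k$. Groups $k\le K_0$ are *confounding* and the others are *normal*.

**Definition 3.1** (Bao et al., 2024). *A sample from $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and the following patches:*

- ***Feature patch:*** $\alpha yv_k$.
- ***Feature noise patches:*** *$-\rho yv_1,\dots,-\rho yv_{K_0}$ if $k\le K_0$, and $K_0$ copies of $-\beta yv_k$ otherwise.*
- ***Pure noise patch:*** *$\xi\sim\mathcal N(0,\sigma_\xi^2\mathbf H)$, independent of $y$.*

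The training samples $(\mathbf x_j,y_j)$ are independent. Let $J_k$ index those held by group $k$, and put $n_k=|J_k|\ge1$ and $\bar n=\sum_kn_k$.

### 3.3. Learner model and algorithms

The network and its test error on group $k$ are
$$F(W,\mathbf x)=\sum_{r\le m}\sum_p\langle w_r,\mathbf x_p\rangle^3,\qquad \mathrm{Err}_k(W)=\mathbb P_{\mathcal D_k}\{yF(W,\mathbf x)\le0\}.$$
The initial weights $w_r^{(0)}\sim\mathcal N(0,\sigma_0^2I_d)$ are independent. Write $q_j=y_jF(W,\mathbf x_j)$ and $\ell(q)=\log(1+e^{-q})$. We say that $W$ *fits* the data if all $q_j\ge1$.

**Reweighted GD.** Given weights $p_j^{(t)}\ge0$ with $\sum_jp_j^{(t)}\le1$, the update is
$$W^{(t+1)}=W^{(t)}-\eta\sum_jp_j^{(t)}\,\nabla_W\ell\big(q_j(W^{(t)})\big).\tag{1}$$
The weights may depend on anything. This covers mini-batch SGD, client sampling, and the model updates of agnostic federated learning (Mohri et al., 2019) and group DRO (Sagawa et al., 2020a), without regularization.

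**GD with global updates** is the case $p_j^{(t)}=1/\bar n$. **GD with local updates** takes $p^{(t)}$ uniform on the samples of one client.

## 4. Main Results

**Parameter A.** *The data satisfy*
$$\alpha=\Theta(1),\quad \epsilon:=\alpha^3-K_0\rho^3\in[0,d^{-0.04}],\quad 0\le\beta^3\le\frac{\alpha^3}{2K_0},\quad \sigma_\xi=\Theta(d^{-0.51}).$$
*The sizes satisfy $2\le K_0\le K$, $\bar n\le\mathsf{polylog}(d)$ and $\log d\le m\le\mathsf{polylog}(d)$. Training uses $\eta\le d^{-0.04}$ and $\sigma_0=\Theta(d^{-\gamma})$ for a fixed $\gamma\in(0,0.49)$. The horizon is $T_{\max}=d^{C_0}/\eta$ for an arbitrary fixed $C_0>1$.*

These conditions include the hard data distribution of Bao et al., and allow unequal groups. When $\epsilon>0$, the single neuron $\sum_kv_k$ has zero test error on every group. The failure below is then caused by training and is not forced by the data.

Define the prices of samples and of groups, and the cheapest confounding group, by
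$$\tau_j=\frac1{\|\xi_j\|^2\max_r\langle w_r^{(0)},y_j\xi_j\rangle},\qquad B_k=\sum_{j\in J_k}\tau_j,\qquad k^*=\arg\min_{k\le K_0}B_k.\tag{2}$$

### 4.1. GD with global updates sacrifices one group

**Theorem 1.** *Under Parameter A, with high probability, GD with global updates satisfies the following for all $d/\eta\le T\le T_{\max}$.*

- *(Training error is zero.) Every sample has $q_j(W^{(T)})\ge0.4\log(\eta T)$.*
- *(All groups but one generalize.) For every $k\ne k^*$,*
$$\mathrm{Err}_k(W^{(T)})\le e^{-d^\gamma}.\tag{3}$$
- *(The remaining group is almost always misclassified.)*
$$\mathrm{Err}_{k^*}(W^{(T)})\ge1-e^{-d^\gamma}.\tag{4}$$

The error averaged over groups is thus about $1/K$. It tends to zero as $K$ grows, while the worst-group error tends to one.

**Proposition 4.1.** *If the confounding groups have equal sizes, then $k^*$ is uniform on $\{1,\dots,K_0\}$. If a confounding group $k$ satisfies $n_k\le n_l-\sqrt{n_l}\log d$ for all other confounding $l$, then $k^*=k$ with high probability.*

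For large groups, a vanishing relative shortage of data is therefore enough to select the victim.

### 4.2. Reweighting cannot change the victim

**Theorem 2.** *Under Parameter A, with high probability, the following holds simultaneously for all weight sequences in (1). Every iterate $W^{(T)}$ with $T\le T_{\max}$ that fits the data satisfies (3) and (4), with the same $k^*$.*

**Remark 4.2.** Upweighting the victim changes how quickly it accumulates mass, but not its price. The features make the other confounding groups keep pace, so the cheapest group is still paid for first.

### 4.3. Local updates succeed before global training but not after it

**Theorem 3.** *Under Parameter A, with high probability, every client in group $k^*$ satisfies the following.*

- *(Training alone succeeds.) GD with local updates from $W^{(0)}$ has $\mathrm{Err}_{k^*}\le e^{-d^\gamma}$ at all times $d/\eta\le t\le T_{\max}$.*
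- *(Fine-tuning fails.) Start from any $W^{(T)}$ in Theorem 1. GD with local updates and the same learning rate has $\mathrm{Err}_{k^*}\ge1-e^{-d^\gamma}$ for all $t\le(\eta T)^{K_0/3}/\eta$.*

Bao et al. take $K_0\ge\sqrt{\log d}$, in which case this delay is superpolynomial.

## 5. Analysis of Reweighted GD

This section states the five lemmas behind Theorems 1–3. Their proofs are in Appendix B. We track:

- The signal intensities $\Gamma_{r,l}=\langle w_r,v_l\rangle$, with $S_l=\sum_r\Gamma_{r,l}^3$.
- The noise memorizations $\Xi_{r,j}=\langle w_r,y_j\xi_j\rangle$, with $Z_j=\sum_r\Xi_{r,j}^3$.
- The mass increments $\lambda_j^{(t)}=3\eta p_j^{(t)}/(1+e^{q_j^{(t)}})$ and $\nu_k^{(t)}=\sum_{j\in J_k}\lambda_j^{(t)}$.
- The masses $\mu_j^{(t)}=\sum_{t'<t}\lambda_j^{(t')}$ and $U_k^{(t)}=\sum_{j\in J_k}\mu_j^{(t)}$.

Put $a=\alpha^3$ and $b=\rho^3=\Theta(1/K_0)$. Define $A_{kl}=a\mathbb 1\{k=l\}-b$ for $k,l\le K_0$, and $A_{kk}=a-K_0\beta^3$ for $k>K_0$. All other entries are zero. Then
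$$q_j=M_k+Z_j\quad(j\in J_k),\qquad M=AS.$$
With $G_{ij}=\langle y_i\xi_i,y_j\xi_j\rangle$, update (1) reads
$$\Gamma_{r,l}^{(t+1)}=\Gamma_{r,l}^{(t)}+(A^\top\nu^{(t)})_l\big(\Gamma_{r,l}^{(t)}\big)^2,\qquad
\Xi_{r,j}^{(t+1)}=\Xi_{r,j}^{(t)}+\sum_iG_{ij}\lambda_i^{(t)}\big(\Xi_{r,i}^{(t)}\big)^2.\tag{5}$$

The relevant scales are
$$s=d\sigma_\xi^2,\qquad\sigma_1=\sigma_0\sqrt s,\qquad\bar B=\frac1{s\sigma_1}=\Theta\Big(\frac{d^{0.03}}{\sigma_0}\Big),\qquad\delta=d^{-\kappa},$$
where $\kappa=\min\{0.005,\gamma/2,(0.49-\gamma)/2\}$. Both $\sigma_0$ and $d^{-0.01}$ are $O(\delta^2)$. We work on the event of Lemma A.1, on which every $\tau_j=\widetilde\Theta(\bar B)$. The analysis on this event is deterministic.

A run is *$R$-bounded up to $T$* if all $|\Gamma_{r,l}^{(t)}|$ and $|\Xi_{r,j}^{(t)}|$ are at most $R$ for $t\le T$. **All five lemmas assume this**, with $T\le T_{\max}$, $R\ge1$ and
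$$\eta R=\widetilde O(d^{-0.04}),\qquad\eta R^4\le d^{-\Omega(1)}.\tag{6}$$
Where stated, they also assume
$$Rd^{-1/2}=\widetilde O(\delta^2\sigma_1).\tag{7}$$
Under Parameter A, every polylogarithmic $R$ satisfies (6) and (7).

**Lemma 5.1** (Memorization has a price). *Assume (7). For $t\le T$ we have $\mu_j^{(t)}\le(1+\widetilde O(\delta^2))\tau_j$, and hence $\|U^{(t)}\|_1=\widetilde O(\bar B)$. If $\mu_j^{(t)}\le(1-\delta/2)\tau_j$, then $|Z_j^{(t)}|=\widetilde O(\delta^3)$.*

The next lemma shows that the group masses can differ only by $O(1/\sigma_0)$, which is much less than the price of one sample.

**Lemma 5.2** (Features balance the masses). *Let $\theta^{(t)}=A^\top U^{(t)}$. Up to time $T$, no $\Gamma_{r,l}$ changes sign, and*
$$\frac1{\Gamma_{r,l}^{(t)}}=\frac1{\Gamma_{r,l}^{(0)}}-\theta_l^{(t)}\pm O(\eta R\|U^{(t)}\|_1),\qquad
\|\theta^{(t)}\|_\infty\le\frac1{\sigma_0}+O(\eta R\|U^{(t)}\|_1).\tag{8}$$
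*If $\|U^{(t)}\|_1=\widetilde O(\bar B)$, both error terms are $\widetilde O(\delta^2/\sigma_0)$.*

The main technical point is to justify boundedness. The groups push against each other for polynomially many steps, and the features do not evolve monotonically.

**Lemma 5.3** (The iterates stay bounded). *Let $R=K_0^2\log d$ and suppose $\|U^{(T)}\|_1=\widetilde O(\bar B)$. Then the run is $R/2$-bounded up to $T$, and $|M_k^{(t)}|=O(R^3)$ for $t\le T$.*

Two further lemmas connect these quantities to the training and test errors.

**Lemma 5.4** (GD fits its samples). *Let $p^{(t)}$ be uniform on a fixed set $J$. If $\|U^{(T)}\|_1=\widetilde O(\bar B)$ and $\eta T\ge d$, then $q_j^{(T)}\ge0.4\log(\eta T)$ for all $j\in J$.*

**Lemma 5.5** (Feature margins decide the test error). *Assume (7), or that $R$ is polylogarithmic. If $M_k^{(T)}\ge1/2$, then $\mathrm{Err}_k\le e^{-d^\gamma}$. If $M_k^{(T)}\le-1/2$, then $\mathrm{Err}_k\ge1-e^{-d^\gamma}$.*

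## 6. The Cone of Conflicts Bounds the Number of Victims

Now let $A\in\mathbb R^{K\times K'}$ be any fixed matrix, and take $K'$ orthonormal features. A sample of group $k$ has the patches $yA_{kl}^{1/3}v_l$ for $l\le K'$, together with the pure noise patch. The identities $M=AS$ and (5) are unchanged. Define
$$\mathcal C=\{\pi\in\mathbb R^K_{\ge0}:A^\top\pi=0\}.$$
Its elements are the mixtures of groups whose signals cancel.

**Theorem 4.** *Take $\sigma_\xi,\sigma_0,m,\bar n,T_{\max}$ as in Parameter A, with $\gamma\le0.3$ and $\eta\le1/d$. With high probability, GD with global updates fits the data for all $d/\eta\le T\le T_{\max}$. Moreover, every fitting iterate of every run of (1) up to $T_{\max}$ satisfies the following.*

- *(Few groups fail.) All but at most $\dim\mathcal C\le K-\operatorname{rank}A$ groups have test error at most $e^{-d^\gamma}$.*
- *(Every conflict has a victim.) The support of every nonzero $\pi\in\mathcal C$ contains a group with test error at least $1/2$.*

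The bound is attained in every dimension. Take $h$ diagonal copies of the confounding block with $\epsilon=0$. Then $\dim\mathcal C=h$, and exactly one group in each block fails.

## 7. The Initialization Scale $d^{-0.52}$

Memorizing one sample shifts the noise coordinates of the others by about $d^{-1/2}$. When $\gamma>0.49$, this exceeds their initial size, so the prices can change during training. We obtain two partial results at the scale used by Bao et al.

**Theorem 5.** *Take Parameter A, but with $\gamma=0.52$.*

*(a) If the training noise patches are orthogonalized, keeping their lengths, then Theorems 1–3 hold.*

*(b) Keep the Gaussian noise, and suppose $n_1\le\log^{0.3}d$ and $n_1\bar n=o(\log d)$. With probability at least $d^{-o(1)}$, the conclusions of Theorem 1 hold with $k^*=1$.*

**Remark 7.1.** Bao et al. use one time $\mathrm T_\xi^-$ in two roles. In their Lemma B.9 it precedes all memorization, and in their (B.49) every confounding sample reaches the first memorization threshold within $O(\log d)$ further steps. Their estimates give these times only up to multiplicative factors, and the features can grow in between. Part (a) shows that this gap cannot be closed using only the norms of the noise patches and upper bounds on their inner products.

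Part (b) applies, for example, to $K_0=\lceil\log^{0.6}d\rceil$ with $K_0+1$ clients, each holding $\lceil\log^{0.1}d\rceil$ samples. For these sizes it contradicts their Induction hypothesis B.2, which keeps all confounding features at scale $\widetilde O(\sigma_0)$ with probability $1-1/\mathsf{poly}(d)$. It does not cover larger polylogarithmic sample sizes.

## 8. Discussion

In the regime studied here, cancellation of gradients does not prevent feature learning. It concentrates the entire cost on the group that is cheapest to memorize. That group is better off training alone, and the training error gives no warning of this.

The typical outcome for Gaussian noise with $\gamma\ge0.49$ remains open. Our algorithm class also excludes momentum, weight decay and periodic model averaging. The fine-tuning bound does not apply to normalized gradient steps.

## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.

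Bao, Y., Crawshaw, M., and Liu, M. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. *ICML*, 2024.

Bayat, R., Pezeshki, M., Dohmatob, E., Lopez-Paz, D., and Vincent, P. The pitfalls of memorization: When memorization hurts generalization. arXiv:2412.07684, 2024.

Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? *ICML*, 2019.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

Collins, L., Hassani, H., Mokhtari, A., and Shakkottai, S. FedAvg with fine tuning: Local updates lead to representation learning. *NeurIPS*, 2022.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

*How communication shapes convergence and generalization in decentralized training: A feature learning perspective.* arXiv:2612.37375, 2026.

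Huang, W., Shi, Y., Cai, Z., and Suzuki, T. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

Jelassi, S. and Li, Y. Towards understanding how momentum improves generalization in deep learning. *ICML*, 2022.

LaBonte, T. and Muthukumar, V. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Mohri, M., Sivek, G., and Suresh, A. T. Agnostic federated learning. *ICML*, 2019.

Moroshko, E., et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. *NeurIPS*, 2020.

Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. Distributionally robust neural networks for group shifts. *ICLR*, 2020a.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020b.

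Woodworth, B., et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

## A. Preliminaries

### A.1. Random initialization

Write $(\Xi_{r,j}^{(0)})_j=\sigma_0G^{1/2}g_r$. The entries $g_{r,j}$ are independent standard Gaussians, independent of the data and of $\Gamma^{(0)}$. Put $\hat g_j=\max_rg_{r,j}$ and $\Xi_j^*=\max_r\Xi_{r,j}^{(0)}$.

**Lemma A.1.** *With probability $1-\widetilde O(\delta)$, the following hold for all indices.*

1. *$|G_{ij}-s\mathbb 1\{i=j\}|\le sd^{-1/2}\log d$ and $\|w_r^{(0)}\|\le2\sigma_0\sqrt d$.*
2. *$|g_{r,j}|\le\log d$, $\hat g_j\ge1$, $|\Gamma_{r,l}^{(0)}|\le\sigma_0\log d$, and $\max_r(\pm\Gamma_{r,l}^{(0)})\ge\sigma_0$ for both signs.*
3. *$|\Gamma_{r,l}^{(0)}-\Gamma_{r',l}^{(0)}|\ge\delta\sigma_0$ for $r\ne r'$.*
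4. *$B_{k^*}\le(1-\delta)B_k$ for every confounding $k\ne k^*$.*

*In addition, for any fixed $z$ with $\|z\|_\infty=1$ and any $x\ge\delta$,*
$$\mathbb P\{\text{items 1 and 2 hold, and }|\langle z,B\rangle|\le x\bar B\}=\widetilde O(x).\tag{9}$$

*Proof.* Items 1 and 2 follow from Gaussian and chi-squared tail bounds, together with $\mathbb P\{\hat g_j<1\}\le0.85^m\le d^{-0.1}$. Item 3 follows from the bounded Gaussian density and a union bound.

Item 1 gives $G^{1/2}=\sqrt s\,(I+\widetilde O(d^{-1/2}))$ in operator norm. With item 2, this yields
$$\Xi_{r,j}^{(0)}=\sigma_1\big(g_{r,j}\pm\widetilde O(d^{-1/2})\big),\qquad\tau_j=\bar B\big(1/\hat g_j\pm\widetilde O(d^{-1/2})\big).\tag{10}$$

For (9), choose $k$ with $|z_k|=1$ and a sample $j\in J_k$. Condition on all $\hat g_i$ with $i\ne j$. By (10), the event confines $1/\hat g_j$ to an interval of length $4x$. It therefore confines $\hat g_j\in[1,\log d]$ to an interval of length $4x\log^2d$. The density of $\hat g_j$ is at most $m$, which proves (9).

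Item 4 follows by applying (9) to all $z=e_k-e_l$ with $x=2\bar n\delta$. □

*Proof of Proposition 4.1.* Equal sizes make the confounding prices exchangeable, and ties have probability zero.

For the second claim, the variables $1/\max\{\hat g_j,1\}$ are i.i.d. in $[0,1]$, with mean $e_m=\Omega(1/\sqrt{\log m})$. Hoeffding's inequality and (10) give, with high probability,
$$(B_l-B_k)/\bar B\ge e_m\sqrt{n_l}\log d-2\sqrt{n_l\log d}-o(1)>0.\qquad\square$$

### A.2. A sharp form of the tensor power method

Prices of different groups can be close, so we need the leading constant in the growth time.

**Lemma A.2.** *Let $x_{t+1}=x_t+h_tx_t^2+e_t$ for $t<T$, where $h_t\ge0$ and $h_t|x_t|\le\omega\le1$. Put $\bar h=\sum_th_t$ and $E^\pm=\sum_te_t^\pm$, where $e^\pm=\max\{\pm e,0\}$.*

*(a) If $x_0>E^-$, then $\bar h\le(1+\omega)/(x_0-E^-)$.*

*(b) If $z\ge\max\{x_0,0\}+E^+$ and $z\bar h<1$, then $x_T\le z/(1-z\bar h)$.*

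*Proof.* (a) Put $\tilde x_t=x_t-\sum_{t\le t'<T}e_{t'}^-$. Then $\tilde x_{t+1}\ge\tilde x_t+h_tx_t^2$, so $0<\tilde x_t\le x_t$. Hence $\tilde x_{t+1}\ge\tilde x_t(1+h_t\tilde x_t)$, which gives
$$1/\tilde x_{t+1}\le1/\tilde x_t-h_t/(1+\omega).$$
Sum over $t$ and use $1/\tilde x_T>0$.

(b) Put $\tilde x_t=x_t+\sum_{t\le t'<T}e_{t'}^+$ and $z_t=z/(1-z\sum_{t'<t}h_{t'})$. Then $\tilde x_{t+1}\le\tilde x_t+h_tx_t^2$ and $z_{t+1}\ge z_t+h_tz_t^2$. We show $\tilde x_t\le z_t$ by induction. If $x_t\ge0$, then $x_t^2\le z_t^2$ and the step follows. If $x_t<0$, then $x_t+h_tx_t^2\le0$, so $\tilde x_{t+1}\le E^+\le z_{t+1}$. □

## B. Reweighted GD under Parameter A

In an $R$-bounded run, one step changes each $\Gamma_{r,l}$ and $\Xi_{r,j}$ by $O(\eta R^2)=o(1)$.

Define $u_{r,j}^{(t)}=G_{jj}\sum_{t'<t}\lambda_j^{(t')}(\Xi_{r,j}^{(t')})^2\ge0$. Summing (5) gives
$$\Xi_{r,j}^{(t)}=\Xi_{r,j}^{(0)}+u_{r,j}^{(t)}+\sum_{i\ne j}\frac{G_{ij}}{G_{ii}}u_{r,i}^{(t)}.\tag{11}$$
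The ratios here are $\widetilde O(d^{-1/2})$. Choosing $j$ to maximize $u_{r,j}^{(t)}$ shows that all $u_{r,j}^{(t)}\le3R$. Thus the *cross terms* in (5), those with $i\ne j$, satisfy
$$\sum_{t<T}\sum_{i\ne j}|G_{ij}|\lambda_i^{(t)}\big(\Xi_{r,i}^{(t)}\big)^2\le E,\qquad E=\widetilde O(Rd^{-1/2}).\tag{12}$$
In particular, $\Xi_{r,j}^{(t)}\ge\Xi_{r,j}^{(0)}-E$. These facts do not use (7).

### B.1. Proof of Lemma 5.1

Apply Lemma A.2 to $\Xi_{r,j}$, with $h_t=G_{jj}\lambda_j^{(t)}$ and with $e_t$ the sum of the cross terms. Then $\bar h=G_{jj}\mu_j$ and $\omega=O(\eta R)=\widetilde O(\delta^2)$. By (7), (10) and (12), $E=\widetilde O(\delta^2)\Xi_j^*$.

Part (a), applied to the neuron attaining $\Xi_j^*$, gives $\mu_j\le(1+\widetilde O(\delta^2))\tau_j$.

Suppose $\mu_j\le(1-\delta/2)\tau_j$, and take $z=\Xi_j^*+E$. Then $z\bar h\le1-\delta/4$, so part (b) gives $\Xi_{r,j}\le4z/\delta=\widetilde O(\delta)$ for every $r$. Also $\Xi_{r,j}\ge\Xi_{r,j}^{(0)}-E\ge-\delta$. Hence $|Z_j|=\widetilde O(\delta^3)$. □

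### B.2. Proof of Lemma 5.2

Let $x=\Gamma_{r,l}^{(t)}$ and $c=(A^\top\nu^{(t)})_l$. We have $|c|=O(\|\nu^{(t)}\|_1)=O(\eta)$, so $|cx|\le1/2$ and the sign is preserved. Summing the identity
$$\frac1{x+cx^2}=\frac1x-c+\frac{c^2x}{1+cx}$$
over time gives the first part of (8).

Some neuron starts with $\Gamma_{r,l}^{(0)}\ge\sigma_0$, and its reciprocal stays positive. This bounds $\theta_l$ from above. A neuron starting below $-\sigma_0$ bounds it from below. Finally, $\eta R\bar B=\widetilde O(d^{-0.01}/\sigma_0)=\widetilde O(\delta^2/\sigma_0)$. □

### B.3. Proof of Lemma 5.3

Let $L=\log^2d$. Call a sample *active* at time $t$ if $q_j^{(t)}<L$, and call a group active if it contains an active sample. All samples are active at time zero. The total mass accumulated by samples while inactive is at most $3d^{C_0}e^{-L}=d^{-\omega(1)}$.

By (12), the negative summands of each $Z_j$ add up to at least $-1$. An active group therefore has $M_k\le L+1$.

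**Step 1: two neurons describe each feature.** For feature $l$, consider the neurons with the largest and the smallest initial intensity. Write their current intensities as $P_l>0$ and $-Q_l<0$.

Compare any other neuron with the one of these two that has the same sign. By Lemma A.1, its initial reciprocal magnitude is larger by at least $\delta/(\sigma_0\log^2d)$. By (8), this difference changes by only $\widetilde O(\delta^2/\sigma_0)$. Its magnitude therefore stays $\widetilde O(\sigma_0/\delta)=\widetilde O(\delta)$, and
$$S_l=P_l^3-Q_l^3\pm\widetilde O(\delta^3).$$

Equation (8) also shows that $\theta_l\le\delta/\sigma_0$ implies $P_l\le1$, and that $\theta_l\ge0$ implies $Q_l\le1$. Thus $\min\{P_l,Q_l\}\le1$ always, and $Q_l\le1$ for normal features. Moreover,
$$\sum_{l\le K_0}\theta_l=\epsilon\sum_{k\le K_0}U_k\in[0,\delta/\sigma_0].$$
At every time, then, some confounding feature has $P_l\le1$ and some confounding feature has $Q_l\le1$.

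**Step 2: positive intensities.** The only positive entry in column $l$ of $A$ is $A_{ll}$, so only group $l$ can increase $P_l$. Let $t'\le t$ be the last time at which that group is active. Since $\eta R^4=o(1)$,
$$(P_l^{(t)})^3\le(P_l^{(t')})^3+1.$$
For a normal feature, $M_l^{(t')}\le L+1$ now gives $P_l^3=O(L)$.

Let $P$ be the maximum of $P_l^{(t)}$ over $l\le K_0$ and $t\le T$, and suppose $P\ge2$. Take a maximizing pair $(l,t)$ and the corresponding $t'$. At time $t'$, Step 1 gives
$$S_l\ge P^3-3,\qquad\sum_{l'\le K_0}S_{l'}\le(K_0-1)P^3+2.$$
Using $a\ge K_0b$, we obtain
$$L+1\ge M_l=aS_l-b\sum_{l'\le K_0}S_{l'}\ge bP^3-O(1).$$
Hence $P^3=O(K_0L)$.

**Step 3: negative intensities.** All sums in this step are over confounding indices. Put $\Psi=\sum_lQ_l$ and $V=\sum_lQ_l^3$. By (5),
$$\Psi^{(t+1)}-\Psi^{(t)}=\sum_k\nu_k\Big(b\sum_lQ_l^2-aQ_k^2\Big).\tag{13}$$
For an active group $k$, Step 2 gives
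$$L+1\ge M_k\ge-aQ_k^3+bV-O(K_0L).$$
Note that $b/a=(1-\epsilon/a)/K_0$. Let $V_0=CK_0^3L$ for a large constant $C$. When $V\ge V_0$, the last inequality implies $Q_k^3\ge(1-\frac1{8K_0})V/K_0$, and so
$$K_0Q_k^2\ge\Big(1-\frac1{8K_0}\Big)K_0^{1/3}V^{2/3}.$$
On the other hand, one of the $Q_l$ is at most one. Hölder's inequality on the others gives
$$\sum_lQ_l^2\le1+(K_0-1)^{1/3}V^{2/3}\le1+\Big(1-\frac1{3K_0}\Big)K_0^{1/3}V^{2/3}.$$
For $V\ge V_0$, these two bounds yield $\sum_lQ_l^2\le K_0Q_k^2$. Every active group then contributes a nonpositive term to (13).

Since $\Psi\le K_0^{2/3}V^{1/3}$, this applies whenever $\Psi\ge K_0^{2/3}V_0^{1/3}$. A single step and all inactive contributions together add $o(1)$. Therefore
$$\Psi\le K_0^{2/3}V_0^{1/3}+1=O(K_0^{5/3}L^{1/3}),\qquad\max_k|M_k|=O(K_0^5L).$$

**Step 4: noise.** An active sample of group $k$ has $Z_j\le L+|M_k|$, so $\Xi_{r,j}\le O(K_0^{5/3}L^{1/3})$. After its last active time, $\Xi_{r,j}$ grows by at most $O(\eta R^2)+d^{-\omega(1)}+E=o(1)$. It is also always at least $-o(1)$.

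All coordinates are thus $O(K_0^{5/3}\log^{2/3}d)=o(R)$ in magnitude. □

### B.4. Proof of Lemma 5.4

The set on which all $|\Gamma_{r,l}|,|\Xi_{r,j}|\le R$ is convex. On it, the Hessian of $\mathcal L_J=|J|^{-1}\sum_{j\in J}\ell(q_j)$ has norm $\widetilde O(R^4)$. By (6) and the descent lemma, $\mathcal L_J$ does not increase along the run.

The mass bound gives a time $t<T$ at which
$$\sum_{j\in J}\frac1{1+e^{q_j^{(t)}}}=\widetilde O\Big(\frac{\bar B}{\eta T}\Big)=\widetilde O\big((\eta T)^{-0.45}\big).$$
Here we used $\bar B=O(d^{0.55})$, which holds for all $\gamma\le0.52$.

For $q\ge0$ we have $e^{-q}/2\le(1+e^q)^{-1}\le\ell(q)\le e^{-q}$. Thus $\mathcal L_J=\widetilde O((\eta T)^{-0.45})$ at time $t$, and hence at time $T$. The same inequalities give the margin bound. □

### B.5. Proof of Lemma 5.5

A test sample from group $k$ has margin $M_k+\sum_r\langle w_r,y\xi\rangle^3$. We have
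$$\mathbf Hw_r=\mathbf Hw_r^{(0)}+\sum_j\frac{u_{r,j}}{G_{jj}}\,y_j\xi_j.$$
Each $\langle w_r,y\xi\rangle$ is therefore a centered Gaussian with standard deviation at most
$$2\sigma_1+\widetilde O(Rd^{-1/2})=\widetilde O(\sigma_1+d^{-1/2}).$$
The noise sum can reach $1/2$ in magnitude only if one of these Gaussians reaches $(2m)^{-1/3}$. This has probability at most $2m\exp(-\widetilde\Omega(d^{\min\{2\gamma,1\}}))\le e^{-d^\gamma}$. □

### B.6. Proofs of Theorems 1 and 2

Take $R=K_0^2\log d$. If a run is $R$-bounded up to $T$, Lemmas 5.1 and 5.3 show that it is $R/2$-bounded up to $T$. It is then $R$-bounded up to $T+1$. By induction, the lemmas apply to every run up to $T_{\max}$.

For confounding $k$ we have $\theta_k-\theta_{k^*}=a(U_k-U_{k^*})$. For normal $k$ we have $\theta_k=A_{kk}U_k\ge aU_k/2$. Also $1/\sigma_0=\widetilde O(d^{-0.03})\min_j\tau_j$.

Let $k\ne k^*$ be confounding. Lemmas 5.2, 5.1 and A.1 give, in turn,
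$$U_k\le U_{k^*}+O(1/\sigma_0)\le(1+\widetilde O(\delta^2))B_{k^*}\le(1-\delta/2)B_k.$$
The final bound also holds for normal $k$, because then $U_k=O(1/\sigma_0)$. Every group $k\ne k^*$ therefore contains a sample with $\mu_j\le(1-\delta/2)\tau_j$. This sample has $|Z_j|=\widetilde O(\delta^3)$.

Suppose that all training margins are at least $\Lambda\ge1$. The sample just found shows that $M_k\ge\Lambda-\widetilde O(\delta^3)$ for each $k\ne k^*$. On the other hand,
$$\sum_{k\le K_0}M_k=\epsilon\sum_{l\le K_0}S_l=o(1).$$
It follows that
$$M_{k^*}\le-(K_0-1)\Lambda+o(1).\tag{14}$$
Lemma 5.5 now proves Theorem 2. Theorem 1 follows from Theorem 2 and Lemma 5.4. □

### B.7. Proof of Theorem 3

**Training alone.** Only group $k^*$ accumulates mass, so Lemma 5.2 gives $U_{k^*}=O(1/\sigma_0)$. By Lemma 5.1, every $Z_j=o(1)$. Lemma 5.4 then gives $M_{k^*}\ge1/2$, and Lemma 5.5 applies.

**Fine-tuning.** Restart the clock at $W^{(T)}$. Write $M=M_{k^*}$ and $\Lambda=0.4\log(\eta T)$. By (14), $M^{(0)}\le-3$, and the client's samples satisfy $Z_j^{(0)}\ge K_0\Lambda-o(1)$.

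Call a pair $(j,t)$ *negligible* if $q_j^{(t)}\ge K_0\Lambda-4$. The stated horizon is $\eta t\le e^{5K_0\Lambda/6}$. Within it, negligible pairs have total mass $O(e^{-K_0\Lambda/6})=O(d^{-0.13})$.

We prove by induction that the run is $R^2$-bounded and that $M\le-1$. Assume both up to the current time.

- Each summand $A_{k^*l}\Gamma_{r,l}^3$ of $M$ is nondecreasing, since $\Gamma_{r,l}$ moves in the direction of the sign of $A_{k^*l}$. None has therefore gained more than $|M^{(0)}|=O(R^3)$. As $|A_{k^*l}|\ge b$ for $l\le K_0$, we get $|\Gamma_{r,l}|^3=O(K_0R^3)$. Normal features do not move.
- The argument for (12) applies to the restarted run. No $\Xi_{r,j}$ has decreased by more than $\widetilde O(d^{-1/2})$, so the client's samples keep $Z_j\ge K_0\Lambda-1$.
- A non-negligible pair has $Z_j\le K_0\Lambda+|M^{(0)}|=O(R^3)$. As in Step 4 of Appendix B.3, this gives $|\Xi_{r,j}|=O(R)$ for the client's samples. Other samples move only through cross terms.
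- At any time with $M\ge-3$, all of the client's pairs are negligible. A step raises $M$ by $\widetilde O(\sum_j\lambda_j)$. Hence $M\le-3+o(1)$.

These bounds have enough slack to survive one more step, which completes the induction. The proof of Lemma 5.5 applies with the coefficients $u_{r,j}$ of the two phases added together. □

## C. General Confounding: Proof of Theorem 4

Items 1–3 of Lemma A.1, estimate (9), and Lemmas 5.1, 5.2, 5.4 and 5.5 do not use the special form of $A$. Take $R=d^{0.17}$. This satisfies (6) and (7), since $\gamma\le0.3$ and $\eta\le1/d$.

**Boundedness.** Let $\Pi$ project onto the span of the features and the training noise, and put $\Phi=\sum_r\|\Pi w_r\|^2$. Initially $\Phi=o(1)$. The update is $\Delta W=\frac13\sum_j\lambda_j\nabla q_j$, and $\langle W,\nabla q_j\rangle=3q_j$ by homogeneity. In an $R$-bounded run,
$$\Delta\Phi=2\sum_j\lambda_jq_j+\|\Delta W\|^2\le2\sum_j\lambda_jq_j+\widetilde O(\eta R^4)\sum_j\lambda_j.$$
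Terms with $q_j\ge\log^2d$ contribute $d^{-\omega(1)}$ over the whole run. Lemma 5.1 therefore gives $\Phi=\widetilde O(\bar B)=\widetilde O(d^{0.33})$. Every coordinate is at most $\sqrt\Phi\le R/2$ in magnitude. By induction, the run is $R$-bounded up to $T_{\max}$. Lemma 5.4 shows that GD fits the data.

**Few groups fail.** We use Hoffman's (1952) bound in the following form: there is a constant $C_A$ such that $\operatorname{dist}(U,\mathcal C)\le C_A\|A^\top U\|_\infty$ for all $U\ge0$. With Lemma 5.2, it gives $\operatorname{dist}(U,\mathcal C)=O(1/\sigma_0)$.

For each set $\mathcal I$ of more than $\dim\mathcal C$ groups, fix $z^{\mathcal I}\perp\mathcal C$ supported on $\mathcal I$, with $\|z^{\mathcal I}\|_\infty=1$. There are boundedly many such sets. By (9), with high probability they all satisfy
$$|\langle z^{\mathcal I},B\rangle|>\sqrt\delta\,\bar B.\tag{15}$$

At a fitting iterate, let $\mathcal I=\{k:U_k>(1-\delta/2)B_k\}$. Every group outside $\mathcal I$ has a sample with $Z_j=o(1)$, so it generalizes by Lemma 5.5. For $k\in\mathcal I$, Lemma 5.1 gives $|U_k-B_k|\le\delta B_k$. If $|\mathcal I|>\dim\mathcal C$, then
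$$|\langle z^{\mathcal I},B\rangle|\le|\langle z^{\mathcal I},U\rangle|+\widetilde O(\delta\bar B)=\widetilde O(\delta\bar B),$$
which contradicts (15).

**Every conflict has a victim.** For nonzero $\pi\in\mathcal C$ we have $\langle\pi,M\rangle=\langle A^\top\pi,S\rangle=0$. Some $k$ in the support of $\pi$ thus has $M_k\le0$. The noise part of the test margin is symmetric, so $\mathrm{Err}_k\ge1/2$. □

## D. The Scale $d^{-0.52}$: Proof of Theorem 5

Take $\delta=d^{-0.005}$ and $R=K_0^2\log d$. Lemma A.1 and Lemmas 5.2–5.5 remain valid. Condition (7) was needed only to bound the cross terms in Lemma 5.1. These vanish for orthogonal noise, which proves (a).

For (b), put $Y=\sqrt{\log(m\bar n)}$ and consider two independent events.

- $\mathcal E_1$: for each $i\in J_1$, $G_{ij}\ge0$ when $j\in J_1$, and $G_{ij}\le0$ when $j\notin J_1$.
- $\mathcal E_2$: $\hat g_j\ge20n_1Y$ for $j\in J_1$, and $\hat g_j\le2Y$ for $j\notin J_1$.

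**Probability.** Gaussian tail bounds give $\mathbb P(\mathcal E_2)\ge e^{-O(n_1^3Y^2)}=d^{-o(1)}$.

For $\mathcal E_1$, reveal the vectors $y_j\xi_j$ one at a time, starting with $J_1$. Suppose those revealed so far satisfy the Gram bound of Lemma A.1. The inner products of the next vector with the earlier vectors in $J_1$ are jointly Gaussian, with covariance proportional to $I+\widetilde O(d^{-1/2})$. Their law is within total variation $\widetilde O(d^{-1/2})$ of a spherical Gaussian. The required signs and the Gram bound therefore hold with conditional probability at least $2^{-n_1-1}$. Hence $\mathbb P(\mathcal E_1)\ge2^{-(n_1+1)\bar n}=d^{-o(1)}$.

Lemma A.1 fails with polynomially small probability. Its event and $\mathcal E_1\cap\mathcal E_2$ thus hold together with probability at least $d^{-o(1)}$. On this intersection, (10) gives $\tau_j\ge9B_1$ for all $j\notin J_1$.

**Dynamics.** We show by induction that the run is $R$-bounded and that $\Xi_{r,j}\le d^{-1/2}$ for all $j\notin J_1$. Both hold initially. Assume them up to time $T$.

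By (11), $u_{r,j}=\widetilde O(d^{-1/2})$ for $j\notin J_1$. The cross terms produced by these samples thus total $\widetilde O(1/d)=o(\sigma_1)$. By $\mathcal E_1$, in the notation of Lemma A.2,
$$E^-=o(\sigma_1)\quad\text{for }j\in J_1,\qquad E^+=o(\sigma_1)\quad\text{for }j\notin J_1.$$

Lemma A.2(a) gives $U_1\le2B_1$. By (8) and the relations between $\theta$ and $U$ in Appendix B.6, every group satisfies
$$U_k\le U_1+O(1/\sigma_0)+O(\eta R\|U\|_1).$$
Summing over $k$ gives $\|U\|_1=\widetilde O(\bar B)$, and then $U_k\le3B_1$.

Thus $\mu_j\le\tau_j/3$ for $j\notin J_1$, and Lemma A.2(b) gives $\Xi_{r,j}\le2\Xi_j^*=\widetilde O(d^{-0.53})$. One more step changes these coordinates by $\widetilde O(\eta d^{-1/2})$, so they stay below $d^{-1/2}$. Lemma 5.3 preserves boundedness. This completes the induction.

Consequently $|Z_j|=\widetilde O(d^{-3/2})$ for all $j\notin J_1$ throughout the run. Lemma 5.4 gives the training margins, and the derivation of (14) applies with $k^*=1$. Lemma 5.5 then gives (3) and (4). □
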